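# Isotone Solutions of the Parametric Linear Complementarity Problem in a Prescribed Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that if $M$ is a P-matrix, then for every $p$ there is a $q>0$ such that the problem $w=Mz+q+\alpha p$, $w\ge0$, $z\ge0$, $w^\top z=0$, $\alpha\ge0$ has isotone complementary solutions. Among matrices with nonzero principal minors, this property, together with solvability for all $\alpha\ge 0$, characterizes the P-matrices. A version for single complementary maps characterizes the strictly semimonotone matrices. Finding such a $q$ is PPAD-complete for positive definite, not necessarily symmetric, $M$, even when the solution of the LCP$(p,M)$ is given. For symmetric positive definite $M$, a suitable $q$ is obtained from that solution in $O(n^3)$ operations. Finally, for a P-matrix and a fixed $p$, a finite criterion is given for isotonicity at every $q>0$. Deciding this property is coNP-complete for symmetric positive definite matrices.

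**Keywords.** Parametric linear complementarity problem; isotone complementary solutions; P-matrices; covering vectors; PPAD

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q,p\in\mathbb R^n$. A complementary solution of the LCP$(q,M)$ is a pair $(w;z)$ with

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^\top z=0. \tag{1}$$

Replacing $q$ by $q+\alpha p$, $\alpha\ge0$, gives the parametric problem PLCP$(q+\alpha p,M)$. We call $q$ its starting point and $p$ its direction. In Maier's model of an elastoplastic structure [15], $q>0$ lists the yield limits, $p$ describes the load, and $z$ measures plastic deformation. Since plastic deformation is irreversible, the model is faithful only as long as no coordinate of $z$ decreases [7]. We use Kaneko's terminology [12].

**Definition 1.1.** A *complementary map* selects the $z$-component $z(\alpha)$ of a complementary solution for each $\alpha\ge0$ at which one exists. It is *isotone* if all its coordinates are nondecreasing. The PLCP has *isotone complementary solutions* if all its complementary maps are isotone.

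The known characterizations ask for isotonicity in all directions at once. Here $M_S$ denotes the principal submatrix indexed by $S$.

**Theorem 1.1.** (Cottle [3]) *Let $M$ be a P-matrix. A point $q\ge0$ gives isotone complementary solutions for every $p$ iff $M_S^{-1}q_S\ge0$ for every $S$. All $q\ge0$ do so iff $M$ has no positive off-diagonal entry.*

**Theorem 1.2.** (Danao [5]) *The point $q=0$ gives isotone complementary solutions for every $p$ iff $M$ is a P-matrix.*

Kaneko [12] and Megiddo [16] extended Cottle's work to other classes of matrices. A vector $q>0$ with $M_S^{-1}q_S>0$ for all $S$ is called an $n$-step vector, because Lemke's algorithm with covering vector $q$ then needs at most $n+1$ pivots (Pang and Chandrasekaran [20]). A P-matrix has such a vector only if its transpose is hidden Minkowski (Morris and Lawrence [17]). In general the path $z(\alpha)$ can have exponentially many pieces (Murty [19]).

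Danao ends his note by observing that the point $q=0$ must be excluded to go further. We exclude it and prescribe the direction instead. In Maier's terms: given a structure and a load, can positive yield limits always be chosen so that no element ever unloads? Theorem 1.2 does not help by continuity, since shrinking $q$ towards $0$ merely rescales the path.

The answer is affirmative for every P-matrix and every direction (Theorem 3.1). Thus Theorem 1.2 survives with a strictly positive starting point that depends on $p$. It also follows that every P-matrix LCP has a covering vector whose Lemke path has at most $n$ breakpoints, whether or not an $n$-step vector exists.

The proof is a parity argument, and Theorem 4.1 shows that this reflects the nature of the problem. For positive definite matrices, whose LCPs are solvable in polynomial time, finding the starting point is PPAD-complete, hence as hard as finding a Nash equilibrium. Symmetry removes the difficulty (Theorem 4.2). Section 5 determines when every $q>0$ works for a prescribed direction.

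Short paths have been studied in two related settings. Fukuda, Lüthi and Namiki [11] proved that short sequences of admissible pivots exist for nondegenerate linear programs and sufficient LCPs. These sequences need not follow a line or be monotone. Black [1] showed that for the shadow simplex method all choices of the parametric objective may give exponentially long paths.

## 2. Further Definitions, Notations, and Previous Results

We write $e$ for the vector of ones and $x^+$ for the positive part of $x$. The matrix $M$ is

- *nondegenerate* if its principal minors are nonzero;
- a *P-matrix* if its principal minors are positive;
- an *$L_*$-matrix*, or strictly semimonotone, if every $0\ne x\ge0$ has an index with $x_i(Mx)_i>0$;
- *positive definite* if $x^\top Mx>0$ for all $x\neq0$. Symmetry is not implied.

Each property passes to principal submatrices. The complementary cone $C_S$ is generated by the columns $-M_j$, $j\in S$, and the unit vectors $I_j$, $j\notin S$.

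Let $M$ be nondegenerate and fix $p$. For an index set $S$, define $z^S,r^S\in\mathbb R^n$ by

$$z^S_S=-M_S^{-1}p_S,\qquad z^S_j=0\ \ (j\notin S),\qquad r^S=-p-Mz^S. \tag{2}$$

Thus $z^S$ is the only vector vanishing off $S$ whose residual $r^S$ vanishes on $S$. If, on an interval of $\alpha$, $z$ vanishes off $S$ and $w$ vanishes on $S$, then $z$ has slope $z^S$ and $w$ has slope $-r^S$ there.

We shall need the following results.

**Theorem 2.1.** (See [4]) *$M$ is a P-matrix iff every $u\ne0$ has an index with $u_i(Mu)_i>0$. In that case $M^{-1}$ is a P-matrix, and (1) has a unique solution, which is continuous and piecewise linear in $q$.*

In particular, positive definite matrices are P-matrices, and P-matrices are nondegenerate $L_*$-matrices. For a P-matrix we call $q>0$ an *isotone starting point* if the unique complementary map is isotone.

**Theorem 2.2.** (Samelson, Thrall and Wesler [21]; Murty [18]) *If $M$ is nondegenerate and the $2^n$ cones $C_S$ cover $\mathbb R^n$ and have pairwise disjoint interiors, then $M$ is a P-matrix.*

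**Theorem 2.3.** (Eaves [9]; Murty [18]) *If $M$ is a nondegenerate $L_*$-matrix, then (1) has an odd number of solutions for every $q$ outside a finite union of hyperplanes.*

**Theorem 2.4.** (Etessami and Yannakakis [10]; Buss and Johnson [2]) *Let a map of a simplex into itself be given by a circuit with gates $+$, $-$, $\max$, $\min$, rational constants, and multiplication by rational constants. Finding an exact fixed point is in PPAD. Moreover, PPAD is closed under polynomial-time Turing reductions.*

An instance of PURE-CIRCUIT has nodes $1,\dots,m$, each of which is the output of exactly one gate. A solution is an $x\in[0,1]^m$ satisfying all gates. There are two kinds of gate, each on three distinct nodes.

- NOR has inputs $i,j$ and output $k$. If $x_i=x_j=0$, then $x_k=1$. If $x_i=1$ or $x_j=1$, then $x_k=0$.
- PURIFY has input $i$ and outputs $j,k$. At least one of $x_j,x_k$ is in $\{0,1\}$. If $x_i\in\{0,1\}$, then $x_j=x_k=x_i$.

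**Theorem 2.5.** (Deligkas, Fearnley, Hollender and Melissourgos [8]) *PURE-CIRCUIT is PPAD-complete.*

## 3. The Main Result

Throughout this section $M$ is nondegenerate.

**Definition 3.1.** An *ascending chain* to $S$ is a sequence $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=S$ such that, for $l=1,\dots,k$,

$$z^{S_l}\ge0\qquad\text{and}\qquad r^{S_{l-1}}_j>0\quad\text{for all } j\in S_l\setminus S_{l-1}.$$

**Lemma 3.1.** *Suppose that $r^S\le0$ and that there is an ascending chain to $S$ of length $k$. Then for some $q>0$ the PLCP$(q+\alpha p,M)$ has a continuous isotone complementary map on $[0,\infty)$ with $z(0)=0$, which is piecewise linear with at most $k$ breakpoints and has final slope $z^S$.*

*Proof.* If $k=0$, then $p\ge0$ and $z\equiv0$ works for any $q>0$. Let $k\ge1$. Let $\rho$ be the largest absolute value of an entry of $r^{S_0},\dots,r^{S_k}$. Let $\sigma>0$ be the least of the numbers $r_j^{S_{l-1}}$, $j\in S_l\setminus S_{l-1}$. Put $\alpha_0=0$, $\alpha_{k+1}=\infty$, and choose

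$$\alpha_l>(1+2\rho/\sigma)\,\alpha_{l-1},\qquad l=1,\dots,k. \tag{3}$$

Let $z(\alpha)$ be continuous, with $z(0)=0$ and slope $z^{S_l}$ on $(\alpha_l,\alpha_{l+1})$. It is isotone. The function $\varphi(\alpha)=-\alpha p-Mz(\alpha)$ has slope $r^{S_l}$ on the same interval. Choose

$$q_j=\varphi_j(\alpha_l)\quad(j\in S_l\setminus S_{l-1}),\qquad\quad q_j>\max_{0\le l\le k}|\varphi_j(\alpha_l)|\quad(j\notin S), \tag{4}$$

and put $w(\alpha)=q-\varphi(\alpha)=Mz(\alpha)+q+\alpha p$.

Let $j\in S_l\setminus S_{l-1}$. On $[0,\alpha_{l-1}]$ we have $|\varphi_j|\le\rho\alpha_{l-1}$. On $[\alpha_{l-1},\alpha_l]$ the function $\varphi_j$ increases at rate at least $\sigma$. Hence, by (3),

$$q_j\ge\sigma(\alpha_l-\alpha_{l-1})-\rho\alpha_{l-1}>\rho\alpha_{l-1}\ge0.$$

Therefore $w_j(\alpha)>0$ and $z_j(\alpha)=0$ for $\alpha<\alpha_l$. After $\alpha_l$ the function $\varphi_j$ is constant, so $w_j=0$.

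For $j\notin S$ we have $z_j\equiv0$. Also $w_j>0$ throughout, by (4) and because $\varphi_j$ does not increase after $\alpha_k$. Thus $(w(\alpha);z(\alpha))$ is a complementary solution for every $\alpha\ge 0$. □

The next lemma produces the chain. Its first step is an inclusion–exclusion count of the kind found in Langlands' combinatorial lemma and McMullen's identities for cones (see [22]). The conclusion of that step is akin to the Lemke–Howson parity theorem.

**Lemma 3.2.** *Let $M$ be an $L_*$-matrix and let $z^S_S>0$. Then there is an ascending chain to $S$.*

*Proof.* Take $\hat p$ near $p$, and let $\hat z^U,\hat r^U$ be the vectors (2) for $\hat p$. We can arrange that:

(i) all the numbers $\hat z^U_i$ $(i\in U)$ and $\hat r^U_j$ $(j\notin U)$ are nonzero;

(ii) each of them has the sign of the corresponding number for $p$ whenever the latter is nonzero;

(iii) the LCP$(\hat p_J,M_J)$ has an odd number of solutions for every $J\neq\emptyset$ (Theorem 2.3).

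For an index set $V$ define

$$F(V)=\{U\subseteq V:\ \hat z^U_U>0,\ \hat r^U_{V\setminus U}>0\},\qquad F_0(V)=\{U\in F(V):\ r^U_V=0\}.$$

Conditions on empty vectors are regarded as true.

*Step 1. If $V\neq\emptyset$, then $|F(V)|$ is even.* Count the pairs $U\subseteq J\subseteq V$ with $\hat z^U_U>0$ and $\hat r^U_{J\setminus U}<0$.

For fixed $J\ne\emptyset$, the sets $U$ correspond by (i) to the solutions of the LCP$(\hat p_J,M_J)$, so their number is odd. For $J=\emptyset$ there is one. There are $2^{|V|}$ sets $J$, so the total is even.

For fixed $U$ with $\hat z^U_U>0$, there are $2^\nu$ sets $J$, where $\nu$ is the number of $j\in V\setminus U$ with $\hat r^U_j<0$. This is odd exactly when $U\in F(V)$. The claim follows.

*Step 2. $F(V)$ is the disjoint union of the sets $F_0(V')$, taken over all $V'\subseteq V$ with $r^{V'}_{V\setminus V'}>0$.* The uniqueness in (2) gives

$$U\in F_0(V')\ \Longrightarrow\ z^U=z^{V'},\quad r^U=r^{V'}. \tag{5}$$

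Let $U\in F(V)$. By (ii), $r^U_V\ge0$. Put $V'=\{i\in V:r^U_i=0\}$. Then $U\in F_0(V')$, and (5) gives $r^{V'}_{V\setminus V'}>0$.

Conversely, let $r^{V'}_{V\setminus V'}>0$ and $U\in F_0(V')$. By (5) and (ii), $\hat r^U_{V\setminus V'}>0$, so $U\in F(V)$. Moreover $V'=\{i\in V:r^U_i=0\}$ is determined by $U$.

*Step 3.* Call $V$ *odd* if $|F_0(V)|$ is odd. An odd set has $z^V\ge0$, by (5) and (ii). The set $S$ is odd: we have $S\in F_0(S)$ by (ii), and (5) excludes every smaller $U$ because $z^S_S>0$.

Let $V\ne\emptyset$ be odd. The union in Step 2 contains $F_0(V)$ and has even size. Hence there is an odd $V'\subsetneq V$ with $r^{V'}_{V\setminus V'}>0$. Starting from $S$ and repeating this, we reach $\emptyset$. Read backwards, these sets form an ascending chain. □

**Theorem 3.1.** *Let $M$ be nondegenerate.*

*(a) $M$ is an $L_*$-matrix iff, for every $p$ and every complementary solution $(w^*;z^*)$ of the LCP$(p,M)$, there is a $q>0$ such that the PLCP$(q+\alpha p,M)$ has a continuous isotone complementary map on $[0,\infty)$ with $z(0)=0$ and $z(\alpha)/\alpha\to z^*$ as $\alpha\to\infty$. The map can be taken piecewise linear, with no more breakpoints than $z^*$ has positive coordinates.*

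*(b) $M$ is a P-matrix iff, for every $p$, there is a $q>0$ such that the PLCP$(q+\alpha p,M)$ is solvable for all $\alpha\ge0$ and has isotone complementary solutions.*

*Proof.* (a) (⇒) Let $S$ be the support of $z^*$. Then $z^*=z^S$ and $r^S=-w^*\le0$. Apply Lemmas 3.2 and 3.1, noting that $k\le|S|$.

(⇐) If $M$ is not an $L_*$-matrix, there is $0\ne x\ge0$ with $x_i(Mx)_i\le0$ for all $i$. Put $p_i=|(Mx)_i|$. Then $x$ solves the LCP$(p,M)$. For any $q>0$ we have $q+\alpha p>0$. So for a continuous complementary map, the set $\{\alpha:z(\alpha)=0\}$ is both open and closed in $[0,\infty)$. If $z(0)=0$, then $z\equiv0$, and $z(\alpha)/\alpha$ does not tend to $x$.

(b) (⇒) The LCP$(p,M)$ has a solution, and the map supplied by (a) is the only complementary map.

(⇐) We argue as in [5]. For any $p$ and its associated $q$, the points $p+q/\alpha$ lie in the union of the complementary cones. This union is closed, so it contains $p$.

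Suppose that $p$ is interior to both $C_S$ and $C_U$, with $j\in S\setminus U$. Then so is $q+\alpha p$ for all large $\alpha$. Use the solution from $C_S$ at one such $\alpha$ and the solution from $C_U$ at $\alpha+1$. Then $z_j(\alpha)>0=z_j(\alpha+1)$, contradicting isotonicity. Theorem 2.2 completes the proof. □

**Remark 3.1.** Lemke's algorithm for the LCP$(p,M)$ with covering vector $q$ follows solutions of $w=Mz+p+z_0q$. For a P-matrix these are the pairs $(w(\alpha);z(\alpha))/\alpha$ with $z_0=1/\alpha$. So some $q>0$ gives a Lemke path with at most $n$ breakpoints, on which no $z_j$ returns to zero. This counts breakpoints and not pivots. Several coordinates may become positive together, and we claim no bound on the degenerate pivots made by a fixed tie-breaking rule.

**Remark 3.2.** Yielding in two senses is also covered. For a P-matrix, change the signs of variables so that $-M^{-1}p\ge0$. Then $r^S=0$, and the proof of Lemma 3.1 gives $|\varphi_j(\alpha)|\le q_j$ for all $j$ and $\alpha$. Thus the opposite yield limits $-q_j$ are never exceeded. For $M=X^\top X$ and $p=-X^\top y$, the vector $z(\alpha)/\alpha$ is the lasso estimate with penalty $\alpha^{-1}\sum q_j|\beta_j|$. Hence every least squares problem of full column rank admits positive weights for which no variable leaves the lasso path.

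## 4. Finding an Isotone Starting Point

Let ISOTONE START be the following problem: given a rational positive definite $M$ and a rational $p$, find a rational isotone starting point. We first show what such a point reveals.

**Lemma 4.1.** *Let $M$ be a P-matrix, let $z^*=-M^{-1}p>0$, and let $q$ be an isotone starting point. Put*

$$u=M^{-1}q,\qquad \alpha^*=\max_i u_i/z^*_i,\qquad V=\{i:u_i<\alpha^*z_i^*\}.$$

*Then $z^V\ge0$ and $0\ne r^V\ge0$.*

*Proof.* Since $Mu=q>0$, Theorem 2.1 gives some $u_i>0$, so $\alpha^*>0$. At $\alpha^*$ the solution is $w=0$, $z=\alpha^*z^*-u$, and $z$ has support $V$.

Slightly to the left of $\alpha^*$, isotonicity forces $z$ to vanish off $V$. Continuity gives $z_V>0$, and hence $w_V=0$. So $z$ has slope $z^V$ there, and $w(\alpha)=(\alpha^*-\alpha)r^V$. Both vectors must be nonnegative. Finally, $r^V=0$ would give $z^V=z^*>0$, although $V$ omits an index. □

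**Lemma 4.2.** *Let $M$ be a rational P-matrix, $p$ a rational vector, and $S\neq\emptyset$ a set with $z^S_S>0$. A set $V\subsetneq S$ with $z^V_V>0$ and $r^V_{S\setminus V}>0$ can be found in polynomial time with one call to a PPAD oracle.*

*Proof.* Let $D=\operatorname{diag}(z^S_S)$, and let $A=D^{-1}M_S^{-1}$, which is a P-matrix. Let $\Delta$ be the unit simplex in $\mathbb R^S$. For a partition $S=J_1\cup J_2\cup J_3$, consider the polyhedron of all $(x,v,\delta)$ with $x\in\Delta$, $\delta\ge0$ and

$$\begin{array}{lll}
x_i\ge\delta,&(Ax)_i=v&(i\in J_1),\\
x_i\le\delta,&(Ax)_i=v-\delta+x_i&(i\in J_2),\\
x_i=0,&(Ax)_i\le v-\delta&(i\in J_3).
\end{array}\tag{6}$$

Every such point has $v>0$, since $Ax\le ve$ and some $x_i(Ax)_i$ is positive. The minimum of $\delta$ over a nonempty polyhedron (6) has polynomial bit length, uniformly in the partition. So we can fix a rational $\delta>0$ of polynomial bit length that is smaller than every positive one of these minima.

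Let $G(x)=Ax+(\delta e-x)^+$, and let $\Pi$ be the Euclidean projection onto $\Delta$. We have $\Pi(y)=(y-\theta e)^+$, where $\theta=\max_k(s_k-1)/k$ and $s_k$ is the sum of the $k$ largest entries of $y$. Using a sorting network, Theorem 2.4 therefore applies to $x\mapsto\Pi(x+G(x))$.

A fixed point $x$ is supported on the indices at which $G(x)$ attains its maximum $v$. Hence $(x,v,\delta)$ satisfies (6) with

$$J_1=\{i:x_i\ge\delta\},\qquad J_2=\{i:0<x_i<\delta\},\qquad J_3=\{i:x_i=0\}.$$

By the choice of $\delta$, the same polyhedron contains a point $(x^0,v^0,0)$. Put $u=x/v-x^0/v^0$. Then

- $(Au)_i=0$ on $J_1$;
- $u_i>0>(Au)_i$ on $J_2$;
- $u_i=0$ on $J_3$.

Theorem 2.1 gives $u=0$, so $J_2=\emptyset$.

Now put $r=x/v$ and $z=D(e-Ar)=z^S_S-M_S^{-1}r$. Then $r=-p_S-M_Sz$. On $J_1\neq\emptyset$ we have $r>0$ and $z=0$. On $J_3$ we have $r=0$ and $z>0$. So $V=J_3$ is as required. □

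The next lemma encodes a circuit in a positive definite matrix. The affine form of the gates follows the reductions in [8]. A dominant cyclic term equalizes the masses of the blocks, a device similar to one in [6].

**Lemma 4.3.** *From an instance of PURE-CIRCUIT one can construct in polynomial time a positive definite matrix $N$ such that every solution of*

$$0\ne r\ge0,\qquad Nr\le e,\qquad r^\top(e-Nr)=0 \tag{7}$$

*yields a solution of the instance in polynomial time.*

*Proof.* For a NOR gate put $g_k(x)=\frac12-x_i-x_j$. For a PURIFY gate put $g_j(x)=x_i-\frac13$ and $g_k(x)=x_i-\frac23$. A point $x\in[0,1]^m$ satisfies all gates provided that, for every node $i$,

$$g_i(x)\ge\tfrac16\Rightarrow x_i=1,\qquad g_i(x)\le-\tfrac16\Rightarrow x_i=0. \tag{8}$$

After adding a node with $g_i=0$ if necessary, $m\ge3$ is odd. Write $g(x)=a+Bx$. Then $|a_i|\le1$, and each row of $B$ has at most two nonzero entries, both of absolute value $1$.

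*Step 1. The matrix.* Put $h=1/(24m)$ and $\varepsilon=h/24$. The rows and columns of $N$ are indexed by pairs $(i,t)$, where $i$ is a node, read modulo $m$, and $t\in\{0,h,2h,\dots,1\}$. With Kronecker deltas, define

$$R_{(i,t),(j,s)}=\delta_{ij}\big[m(s^2-t^2+2ts)+a_i(t-s)+\varepsilon\delta_{ts}\big]+B_{ij}\,ts,$$

$$N_{(i,t),(j,s)}=400m^3(\delta_{j,i+1}-\delta_{j,i-1})+R_{(i,t),(j,s)}.$$

The entries of $R$ are at most $3m+3\le4m$ in absolute value. For a vector $y$, put $\mu_i=\sum_ty_{it}$ and $X_i=\sum_tt\,y_{it}$. The skew-symmetric terms drop out of the quadratic form, so

$$y^\top Ny=y^\top Ry=2m\|X\|^2+X^\top BX+\varepsilon\|y\|^2 .$$

Since $\|B\|\le\sqrt{2m}\le 2m$, the matrix $N$ is positive definite.

*Step 2. The masses are nearly equal.* Let $r$ satisfy (7), and put $y=r/(e^\top r)$. The probability vector $y$ is supported on the largest coordinates of $Ny$. Their common value is therefore $y^\top Ny=y^\top Ry\le4m$. It follows that

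$$400m^3(\mu_{i+1}-\mu_{i-1})\le8m\qquad\text{for all } i.$$

As $m$ is odd, fewer than $m$ steps of length two lead from any node to any other. Thus $|\mu_j-\mu_i|\le1/(50m)$. Since $\sum\mu_i=1$, we obtain $\mu_i\ge49/(50m)$ and $|\mu_j/\mu_i-1|\le1/49$.

*Step 3. The block means solve the instance.* Put $x_i=X_i/\mu_i\in[0,1]$ and

$$\gamma_i=a_i+\sum_jB_{ij}x_j\mu_j/\mu_i .$$

Then $|\gamma_i-g_i(x)|\le2/49<1/12$. For numbers $\kappa_i$ independent of $t$,

$$(Ny)_{it}=\kappa_i+\mu_i\big[t\gamma_i-m(t-x_i)^2\big]+\varepsilon y_{it}.$$

Suppose that $g_i(x)\ge1/6$, so that $\gamma_i>1/12$. Let $t$ be least with $y_{it}>0$. Then $t\le x_i$. If $t<1$, then

$$(Ny)_{i,t+h}-(Ny)_{it}\ \ge\ \mu_i\,(h\gamma_i-mh^2-\varepsilon)=\mu_ih\,(\gamma_i-\tfrac1{12})>0.$$

This contradicts the maximality of $(Ny)_{it}$. Hence $t=1$ and $x_i=1$.

If $g_i(x)\le-1/6$, take the greatest $t$ with $y_{it}>0$ and compare it with $t-h$. The same computation gives $x_i=0$. This proves (8). □

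**Theorem 4.1.** *ISOTONE START is PPAD-complete. It remains PPAD-hard when the solution of the LCP$(p,M)$ is known to be $(0;e)$.*

*Proof.* A proposed $q$ can be checked in polynomial time, essentially as in [3]. Follow the path from $\alpha=0$ and stop at the first slope with a negative entry. Each slope solves a positive definite LCP, which takes polynomial time [13]. While the slopes are nonnegative, the supports of successive pieces increase strictly, so at most $n+1$ such pieces occur.

To find $q$, solve the LCP$(p,M)$ and let $S$ be the support of its $z$-component. At most $n$ applications of Lemma 4.2 give an ascending chain to $S$. Formulas (3) and (4) then give a $q$ of polynomial bit length. By Theorem 2.4, the problem is in PPAD.

For hardness, take $N$ from Lemma 4.3, and put $M=N^{-1}$ and $p=-Me$. Then $M$ is positive definite and $z^*=e$. From an isotone starting point, Lemma 4.1 computes a set $V$ with $z^V\ge0$ and $0\ne r^V\ge0$. By (2), $z^V=e-Nr^V$, and $z^V$ and $r^V$ have disjoint supports. Hence $r^V$ satisfies (7). Theorem 2.5 completes the proof. □

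For symmetric matrices the chain can be built one index at a time. The elimination step is Leamer's observation [14] that deleting the least significant variable of a regression changes no other sign.

**Theorem 4.2.** *Let $M$ be symmetric and positive definite, and let $(w^*;z^*)$ solve the LCP$(p,M)$, where $z^*$ has $k\ge1$ positive coordinates. Then the set of isotone starting points has nonempty interior. From $z^*$, an interior point $q$ can be computed in $O(n^3)$ arithmetic operations for which Lemke's algorithm with covering vector $q$ makes exactly $k+1$ pivots. No covering vector gives fewer.*

*Proof.* Suppose that $S\ne\emptyset$ and $z=z^S_S>0$, and put $N=M_S^{-1}$. Choose $i\in S$ minimizing $z_i^2/N_{ii}$, and let $V=S\setminus\{i\}$. Then $r^V_i=z_i/N_{ii}>0$. For $j\in V$, the inequality $N_{ji}^2<N_{ii}N_{jj}$ gives

$$z^V_j=z_j-\frac{N_{ji}}{N_{ii}}z_i>z_j-\sqrt{\frac{N_{jj}}{N_{ii}}}\;z_i\ge0 .$$

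Starting from the support of $z^*$, we obtain an ascending chain that adds one index $j_l$ at step $l$ and has $z^{S_l}_{S_l}>0$. With rank-one updates of the inverse, each step costs $O(n^2)$ operations.

In (4), the map $(\alpha_1,\dots,\alpha_k)\mapsto(q_{j_1},\dots,q_{j_k})$ is linear and triangular, with positive diagonal entries $r^{S_{l-1}}_{j_l}$. The remaining conditions in (3) and (4) are strict inequalities. So the points $q$ of Lemma 3.1 fill an open set.

For these points, $j_l$ is the only index with $w_j=z_j=0$ at $\alpha_l$. Lemke's algorithm thus brings in $z_0,z_{j_1},\dots,z_{j_k}$ in this order and stops. As usual, a tie at the last pivot is resolved by removing $z_0$. All $k+1$ of these variables must enter the basis under any covering vector. □

## 5. Isotonicity for Every Starting Point

Call a set *greedy* if it can be built from $\emptyset$ by repeatedly passing from a set $S$ to $S\cup\{j\}$, where $r^S_j>0$.

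**Theorem 5.1.** *Let $M$ be a P-matrix and fix $p$. Every $q>0$ is an isotone starting point iff $z^S\ge0$ for every greedy set $S$.*

*Proof.* (⇒) Call $u$ a *witness* for $S$ if $u\ge0$ has support $S$ and $(p+Mu)_S<0$. Given a witness, put $q_S=-(p+Mu)_S>0$ and take the other $q_j$ large. Then $z(\alpha)=u+(\alpha-1)z^S$ for $\alpha$ near $1$, so $z^S\ge0$.

If in addition $r^S_j>0$, then $(1-\eta)z^S+\eta u+\eta'I_j$ is a witness for $S\cup\{j\}$, provided that first $\eta>0$ and then $\eta'>0$ is taken small enough. Since $0$ is a witness for $\emptyset$, every greedy set has a witness.

(⇐) By continuity it suffices to treat a dense set of $q>0$. For $q$ outside a finite union of hyperplanes, an index with $w_j=z_j=0$ occurs for only finitely many $\alpha$, and two such indices never occur together.

The first piece of the path has support $\emptyset$. On a piece with greedy support $S$, the slope is $z^S\ge0$, so the positive coordinates stay positive. The piece can end only when a single $w_j$, $j\notin S$, falls to zero. Then $r^S_j>0$, and the next piece has the greedy support $S\cup\{j\}$. Thus all slopes are nonnegative. □

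**Theorem 5.2.** *Given a rational symmetric positive definite $M$ and a rational $p$, it is coNP-complete to decide whether every $q>0$ is an isotone starting point. This holds even if $M$ has just one symmetric pair of positive off-diagonal entries.*

*Proof.* A greedy set with $z^S\not\ge0$, together with the order in which it was built, certifies a negative answer.

For hardness, take an instance of SUBSET SUM with positive integers $c_1,\dots,c_m$ and target $t\ge1$. Put $c_{m+1}=-1$ and $C=t+\sum_{i=1}^{m+1}|c_i|$. On the indices $0,1,\dots,m+1$, let

$$M=\begin{bmatrix}3C^2&-c^\top\\-c&I\end{bmatrix},\qquad p=\begin{bmatrix}t-\frac12\\-e\end{bmatrix}.$$

The matrix is positive definite, and its only positive off-diagonal entries are $M_{0,m+1}=M_{m+1,0}=1$.

For $U\subseteq\{1,\dots,m+1\}$, put $d(U)=\sum_{i\in U}c_i-t+\frac12$. Then $z^U_U=e$, $r^U_0=d(U)$, and $r^U_i=1$ for the remaining indices $i\notin U$. For $S=U\cup\{0\}$ we have

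$$z^S_0=\frac{d(U)}{3C^2-\sum_{i\in U}c_i^2}.$$

Both $z^S_i$ $(i\in U)$ and $r^S_i$ $(i\notin S)$ are given by $1+c_iz_0^S$, which is at least $\frac12$.

So the greedy sets are all the sets $U$, together with the sets $U\cup\{0\}$ for which some $U'\subseteq U$ has $d(U')>0$. The criterion of Theorem 5.1 fails iff $d(U')>0>d(U)$ for some $U'\subseteq U$. The values of $d$ are half-integers, and only the index $m+1$ lowers them, by $1$. Failure is therefore equivalent to $d(U')=\frac12$ for some $U'\subseteq\{1,\dots,m\}$, that is, to the solvability of the SUBSET SUM instance. □

## 6. Conclusion

For a P-matrix, a prescribed direction always has an isotone starting point $q>0$. The following variant of a matrix of Stickney and Watson [23] shows that this statement cannot be strengthened in two natural ways. Let

$$M=\begin{bmatrix}1&3/2&0\\0&1&3/2\\3/2&0&1\end{bmatrix},\qquad p=-e.$$

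The matrix is positive definite, and $z^*=\frac25e$. If $|V|=1$, then $r^V$ has an entry $-\frac12$. If $|V|=2$, then $z^V$ has an entry $-\frac12$. So Lemma 4.1 forces $V=\emptyset$, which means that $q$ is a positive multiple of $e$. For $q=e$ the path is $z(\alpha)=\frac25(\alpha-1)^+e$. The isotone starting points thus form a single ray. In particular, simultaneous entry of several coordinates can be unavoidable, and symmetry is needed in Theorem 4.2.

Now keep $q=e$ and take the direction $p'=(-5,-4,0)^\top$. For $\frac14\le\alpha\le\frac12$ the solution is

$$z(\alpha)=(\tfrac12-\alpha,\ 4\alpha-1,\ 0)^\top,$$

whose first coordinate decreases. Hence no $q>0$ serves both $p$ and $p'$. One direction can always be accommodated, but two cannot in general.

Our constructions start from the solution of the LCP$(p,M)$, so they give no new method for solving it. For positive definite matrices, Theorem 4.1 shows that finding an isotone path is harder than finding that solution, unless all of PPAD is solvable in polynomial time.
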